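# A Short Proof of the Feasibility and Stationarity Lower Bounds in First-Order Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bounds of Shi and Wang for deterministic first-order methods on smooth equality-constrained problems: $\Omega(\frac{L_c\Delta_c}{\sigma^2}+\log\log\frac{\sigma^2}{L_c\epsilon})$ oracle calls for $\epsilon$-feasibility, and $\Omega((L_f+\frac{GL_c}{\sigma})(\Delta_f+\frac{G\Delta_c}{\sigma})\epsilon^{-2})$ for $\epsilon$-stationarity. Both polynomial terms come from one nonnegative chain, whose properties are verified directly. The doubly logarithmic term comes from adding at most one small bump per query to a linear function. For stationarity a linear objective suffices, and the argument proves more than the original statement: under an $\ell_\infty$ bound on the objective gradient, no finite number of oracle calls is enough in all dimensions. The lower bound for approximate KKT points follows.

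## 1 Introduction

We study how many first-order oracle calls are needed to approximately solve

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $f$ and $c$ have Lipschitz derivatives and no convexity is assumed.

Without constraints, the cost of reaching gradient norm $\epsilon$ is of order $L\Delta\epsilon^{-2}$, for smoothness $L$ and initial gap $\Delta$ [2]. For (1), Shi and Wang [7, Theorems 1 and 3] bounded the costs of the two parts of the KKT conditions:

$$\begin{aligned}
&\epsilon\text{-feasibility:}&&\Omega\Big(\frac{L_c\Delta_c}{\sigma^2}+\log\log\frac{\sigma^2}{L_c\epsilon}\Big),\\
&\epsilon\text{-stationarity:}&&\Omega\Big(\Big(L_f+\frac{GL_c}{\sigma}\Big)\Big(\Delta_f+\frac{G\Delta_c}{\sigma}\Big)\epsilon^{-2}\Big).
\end{aligned}$$

The parameters are defined in Section 2. Their proof imports the hard function of [2], together with its estimates and its lower bound. It then adds an embedding with disjoint supports, a nested-bracket adversary with Hermite interpolation, and an exact elimination of the multiplier.

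We prove both bounds for the same problem class, the same methods, and the whole original parameter range. The proof imports no lower bound and needs none of these three steps. The algorithmic upper bounds of [7] are separate results, which we do not revisit.

### 1.1 Related work

**Lower bounds for unconstrained optimization.** Resisting oracles and chain functions go back to Nemirovski and Yudin [3] and Nesterov [4]. We follow the strategy of Carmon, Duchi, Hinder and Sidford [2]: hide each new direction orthogonally to the past queries, and find a coordinate at which two adjacent links have derivatives of the same sign. Other elementary chains appear in [5, 6, 8]. In particular, Pan, Zheng and Li [5] also use a two-variable link that is critical at the origin and steep on a quadrant, and they also bypass zero-respecting methods. Our link is another realization of this idea, chosen so that its properties can be read from the formula.

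**Lower bounds for nonlinear equations.** Brent, Winograd and Wolfe [1] bounded the convergence order of scalar root-finding schemes. The idea of perturbing a function without changing earlier answers is classical in that setting, and Lemma 2 is an instance of it. Yudin and Gasnikov [8] use scalar chains as single equations. For methods obeying a span condition, they obtain the term $L_c\Delta_c/\sigma^2$ with a Jacobian that is nondegenerate everywhere, and they refer to [7] for the doubly logarithmic term. Our feasibility theorem, like that of [7], concerns all deterministic methods and requires nondegeneracy at the queries.

**Lower bounds for constrained optimization.** The model, the division of feasibility into two phases, and the use of the graph of a hard function as the feasible set are taken from [7].

### 1.2 Contributions

The proof is simplified in three places.

(i) **A nonnegative chain.** Its minimum is zero, and at every query a single link makes both its value and its gradient large. It is therefore already a hard constraint.

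(ii) **Bumps in place of brackets.** The local adversary has one move: if the new residual is too small, it adds a bump at the query. It neither tracks the root nor interpolates.

(iii) **A linear objective.** The chain enters only the constraint, so its gradient needs no $\ell_\infty$ bound. The resulting theorem holds for every accuracy and every query budget.

## 2 Preliminaries

We recall the model of [7] and then construct the chain. Unmarked norms are Euclidean or operator norms, and logarithms are natural. All our instances have one constraint, so we give the definitions for scalar $c$.

### 2.1 Problem class

**Definition 1.** Let $G,L_f,L_c>0$ and $\Delta_f,\Delta_c\ge0$. The class $\mathcal P_\infty=\mathcal P_\infty(G,L_f,L_c,\Delta_f,\Delta_c)$ contains the instances $(f,c,x_0)$, in any dimension, for which:

1. $\|\nabla f(x)\|_\infty\le G$ for all $x$;
2. $\nabla f$ is $L_f$-Lipschitz and $\nabla c$ is $L_c$-Lipschitz;
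3. $c$ has a zero, $f^\star=\inf\{f(x):c(x)=0\}$ is finite, $f(x_0)-f^\star\le\Delta_f$, and $|c(x_0)|\le\Delta_c$.

These parameters and $\sigma>0$ are fixed throughout. We always take $x_0=0$.

### 2.2 Oracle and deterministic methods

A query at $x$ is answered by $(f(x),\nabla f(x),c(x),\nabla c(x))$. A *deterministic first-order method* chooses $x_{t+1}$ as an arbitrary function of the parameters, the accuracy, the queries $x_0,\dots,x_t$, and their answers. A method for a single function $h$ is defined in the same way, with answers $(h(x),\nabla h(x))$.

We may construct an instance while the method runs. If all answers given are correct for the final instance, then by induction the method makes the same queries on that instance.

### 2.3 Regularity and accuracy conditions

**Definition 2.** An instance is *$\sigma$-regular along* $x_0,\dots,x_T$ if $\|\nabla c(x_t)\|\ge\sigma$ for $0\le t\le T$. For one constraint, this norm is the smallest singular value of the Jacobian.

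**Definition 3.** A point $x$ is *$\epsilon$-feasible* if $|c(x)|\le\epsilon$. It is *$\epsilon$-stationary* if

$$\mathcal R_{\rm stat}(x):=\min_{\lambda\in\mathbb R}\|\nabla f(x)+\lambda\nabla c(x)\|\le\epsilon .$$

### 2.4 Chain construction

Fix a smooth nonincreasing function $g$ with $g=1$ on $(-\infty,0]$ and $g=0$ on $[1,\infty)$. Our link is

$$\psi(a,b)=(b-2)^2+4g(a)(1+\sin b).$$

The second term cancels the slope of the first at the origin, and disappears once $a\ge1$. From the formula,

$$\psi\ge0,\qquad \partial_a\psi\le0,\qquad \psi(0,0)=8,\qquad\nabla\psi(0,0)=0,\qquad \psi(a,b)=(b-2)^2\ \text{ for } a\ge1. \tag{2}$$

All second derivatives of $\psi$ are bounded. Define the absolute constants $\ell=2\sup\|\nabla^2\psi\|\ge4$ and $K=8\ell$.

**Proposition 1.** *Let $L,\gamma>0$ and let $T\ge0$ be an integer. For every deterministic first-order method on $\mathbb R^{2T+2}$, there is a smooth function $h$ with $L$-Lipschitz gradient such that*

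$$\min h=0,\qquad h(0)\le K(T+1)\frac{\gamma^2}{L},$$

*and the queries of the method on $h$ satisfy*

$$h(x_t)>\frac{\gamma^2}{L},\qquad\|\nabla h(x_t)\|>\gamma,\qquad 0\le t\le T.$$

*Proof.* Put $s=\ell\gamma/L$. For orthonormal vectors $q_0,\dots,q_T$ chosen below, let

$$h(x)=\gamma s\sum_{j=0}^T\psi(z_{j-1},z_j),\qquad z_{-1}=1,\qquad z_j=\frac{\langle q_j,x\rangle}{s}\quad(0\le j\le T).$$

Each $z_j$ occurs in at most two terms, so $\|\nabla^2h\|\le\gamma\ell/s=L$. By (2), $h$ is nonnegative, vanishes where $z_0=\dots=z_T=2$, and satisfies $h(0)\le8(T+1)\gamma s=K(T+1)\gamma^2/L$.

When the method proposes $x_t$, choose a unit vector $q_t$ orthogonal to $x_0,\dots,x_t$ and $q_0,\dots,q_{t-1}$. This is possible because these are at most $2T+1$ vectors. The rule ensures that $z_j=0$ at $x_t$ for every $j\ge t$. Hence each link with $j>t$ has value $8$ and gradient zero at $x_t$, whichever later vectors the rule selects. The answer at $x_t$ is thus determined by $q_0,\dots,q_t$, and we return it.

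At $x_t$ we have $z_{-1}=1$ and $z_t=0$, so some $j$ satisfies $z_{j-1}\ge1>z_j$. The $j$-th link then equals $(z_j-2)^2>1$, which gives $h(x_t)>\gamma s\ge\gamma^2/L$. Moreover,

$$\langle q_j,\nabla h(x_t)\rangle=\gamma\big[\,2(z_j-2)+\partial_a\psi(z_j,z_{j+1})\,\big]<-2\gamma,$$

where the second term in the bracket is absent if $j=T$. Therefore $\|\nabla h(x_t)\|>\gamma$. □

## 3 Lower bound for feasibility

In this section $f\equiv0$, so a method for (1) is a method for the single function $c$. We treat the two terms of the bound in turn.

### 3.1 Feasibility lower bound I: The global phase

**Lemma 1.** *Suppose that $K(T+1)\le L_c\Delta_c/\sigma^2$. For every deterministic first-order method, there is an instance $(0,c,0)\in\mathcal P_\infty$ that is $\sigma$-regular along $x_0,\dots,x_T$ and has $c(x_t)>\sigma^2/L_c$ for $0\le t\le T$.*

*Proof.* Take $c=h$ in Proposition 1, with $L=L_c$ and $\gamma=\sigma$. Then $c$ has a zero and $0\le c(0)\le\Delta_c$, and the two bounds at the queries are the ones required. □

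### 3.2 Feasibility lower bound II: The local phase

A query whose residual is much smaller than all earlier residuals must lie at some distance from all earlier queries. This leaves room for a bump that raises its residual.

**Lemma 2.** *For every deterministic first-order method and every integer $T\ge0$, there is $c:\mathbb R\to\mathbb R$ such that $c(0)=\sigma^2/L_c$, $c'$ is $L_c$-Lipschitz, $c'\ge\sigma$ everywhere, and*

$$|c(x_t)|>2^{-4^{T+1}}\,\frac{\sigma^2}{L_c},\qquad0\le t\le T.$$

*Proof.* The substitution $c(x)=\frac{\sigma^2}{L_c}\tilde c(\frac{L_cx}{\sigma})$ reduces the claim to $\sigma=L_c=1$. Let $r_t=2^{-4^{t+1}}$, so that $r_0=\frac1{16}$ and $r_{t+1}=r_t^4$.

Start with $c_0(x)=1+2x$, and answer the query $x_t$ using $c_t$. When the method proposes $x_{t+1}$, set

$$c_{t+1}=\begin{cases}c_t,&|c_t(x_{t+1})|\ge4r_{t+1},\\ c_t+\beta_t,&\text{otherwise},\end{cases}\qquad \beta_t(x)=8\big(\max\{0,\ r_t^2-(x-x_{t+1})^2\}\big)^2 .$$

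The bump $\beta_t$ is $C^1$ and has height $8r_{t+1}$. Both $\sup|\beta_t'|$ and the Lipschitz constant of $\beta_t'$ are at most $64r_t^2$. Since $\sum_t64r_t^2\le128r_0^2<1$, every $c_t'$ is $1$-Lipschitz and takes values in $[1,3]$.

We show by induction that $c_t$ agrees with the answers given at $x_0,\dots,x_t$, and that

$$|c_t(x_i)|\ge4r_t,\qquad0\le i\le t. \tag{3}$$

This holds for $t=0$, and it persists when no bump is added. If a bump is added, then for all $i\le t$,

$$3|x_i-x_{t+1}|\ge|c_t(x_i)-c_t(x_{t+1})|>4r_t-4r_{t+1}\ge3r_t .$$

Thus $\beta_t$ vanishes near $x_0,\dots,x_t$ and changes no earlier answer. At the new query, $c_{t+1}(x_{t+1})>-4r_{t+1}+8r_{t+1}=4r_{t+1}$. This completes the induction, and $c=c_T$ has the stated properties. □

### 3.3 Feasibility lower bound

The two lemmas give [7, Theorem 1], without its assumption $\epsilon<\Delta_c/2$.

**Theorem 1.** *Let $0<\epsilon<\sigma^2/L_c\le\Delta_c$, and let $T\ge0$ be an integer with*

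$$T\le\frac1{4K}\Big(\frac{L_c\Delta_c}{\sigma^2}+\log\log\frac{\sigma^2}{L_c\epsilon}\Big). \tag{4}$$

*For every deterministic first-order method, there is a scalar-constraint instance in $\mathcal P_\infty$, with $f\equiv0$ and $x_0=0$, that is $\sigma$-regular along $x_0,\dots,x_T$ and for which none of these queries is $\epsilon$-feasible.*

*Proof.* For $T=0$, take $c(x)=\Delta_c+\sigma x$. For $T\ge1$, one of the two summands in the parentheses of (4) is at least $2KT\ge K(T+1)$. If it is the first, apply Lemma 1. If it is the second, then $K\ge\log4$ gives $\epsilon\le e^{-4^{T+1}}\sigma^2/L_c$, and we apply Lemma 2. Its instance belongs to $\mathcal P_\infty$, because $c(0)=\sigma^2/L_c\le\Delta_c$ and $c'\ge\sigma$ forces a zero. □

## 4 Lower bound for stationarity

We minimize height over the graph of the function in Proposition 1. Height is measured along the diagonal of $\mathbb R^N$, where a linear function with partial derivatives $G$ has slope $G\sqrt N$. The claimed bound is zero when $\Delta_f=\Delta_c=0$, so we assume $\Delta_f+\Delta_c>0$.

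### 4.1 A hard instance with a linear objective

Fix a deterministic first-order method, an accuracy $\epsilon>0$, and an integer $T\ge0$. Choose $N$ so large that $\Gamma=G\sqrt N$ satisfies

$$\Gamma\ge2\epsilon,\qquad 4K(T+1)\epsilon^2\le\frac{\Gamma L_c}{\sigma}\Big(\Delta_f+\frac{\Gamma\Delta_c}{\sigma}\Big). \tag{5}$$

Let $e=N^{-1/2}(1,\dots,1)\in\mathbb R^N$. For $x=(u,v)\in\mathbb R^{2T+2}\times\mathbb R^N$, consider

$$f(u,v)=\Gamma\langle e,v\rangle=G\sum_{i=1}^Nv_i,\qquad c(u,v)=\sigma\langle e,v\rangle-h(u)+h(0)-\Delta_c . \tag{6}$$

The answer at $(u_t,v_t)$ can be computed from the query, the pair $(h(u_t),\nabla h(u_t))$, and $h(0)=h(u_0)$. The points $u_t$ are therefore the queries of a deterministic first-order method for $h$. Choose $h$ by applying Proposition 1 to that method, with $L=L_c$ and $\gamma=2\sigma\epsilon/\Gamma$. By (5),

$$h(0)\le\frac{4K(T+1)\sigma^2\epsilon^2}{\Gamma^2L_c}\le\Delta_c+\frac{\sigma\Delta_f}{\Gamma}. \tag{7}$$

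### 4.2 Stationarity lower bound

The next result contains [7, Theorem 3] and places no restriction on $\epsilon$ or $T$.

**Theorem 2.** *Suppose that $\Delta_f+\Delta_c>0$. For every $\epsilon>0$, every integer $T\ge0$, and every deterministic first-order method, there is a scalar-constraint instance in $\mathcal P_\infty$, with $\|\nabla c\|\ge\sigma$ everywhere, for which none of $x_0,\dots,x_T$ is $\epsilon$-stationary. In particular, in sufficiently large dimension the method needs*

$$\Omega\Big(\frac{(L_f+\sigma^{-1}GL_c)(\Delta_f+\sigma^{-1}G\Delta_c)}{\epsilon^2}\Big) \tag{8}$$

*oracle calls on some such instance.*

*Proof.* Take the instance (6). The objective is linear with $\|\nabla f\|_\infty=G$. The constraint gradient $(-\nabla h(u),\sigma e)$ is $L_c$-Lipschitz and has norm at least $\sigma$, and $|c(0)|=\Delta_c$. Every $u$ extends to a feasible point $(u,v)$, and at any such point $f=\frac\Gamma\sigma(h(u)-h(0)+\Delta_c)$. Since $\min h=0$, the value $f^\star$ is finite, and (7) gives

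$$f(0)-f^\star=\frac\Gamma\sigma\big(h(0)-\Delta_c\big)\le\Delta_f .$$

So the instance lies in $\mathcal P_\infty$.

For $t\le T$ and any multiplier $\lambda$,

$$\nabla f(x_t)+\lambda\nabla c(x_t)=\big(-\lambda\nabla h(u_t),\ (\Gamma+\lambda\sigma)e\big).$$

If $|\lambda|<\frac{\Gamma}{2\sigma}$, the second block has norm greater than $\Gamma/2\ge\epsilon$. Otherwise the first block has norm greater than $\frac{\Gamma}{2\sigma}\gamma=\epsilon$. Hence $\mathcal R_{\rm stat}(x_t)>\epsilon$. To obtain (8), let $T$ be the ceiling of the fraction displayed there. □

Theorem 2 is consistent with the upper bound in [7, Theorem 4], which has $\sqrt n\,G$ in place of $G$. It shows that any upper bound for this class must depend on the dimension.

**Remark 1.** For $\epsilon$ below an absolute multiple of $G$, the rate (8) also follows with $N=1$, if one keeps the objective and the disjoint supports of [7]. This variant is not needed above, but its proof is short.

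In $\psi$, replace $(b-2)^2$ by $w(b)=2\sqrt5\,\big(\sqrt{1+(b-2)^2}-1\big)$. This function is nonnegative and has bounded first and second derivatives. It satisfies $w(2)=0$ and $w'(0)=-4$, and $w>1$, $w'<-2$ on $(-\infty,1)$. Choose each $q_t$ inside its own block of $T+2$ coordinates. The proof of Proposition 1 then applies in dimension $(T+1)(T+2)$ with another absolute constant $K'\ge1$, and also gives $\|\nabla h\|_\infty\le K'\gamma$.

Put $\alpha=L_f+GL_c/\sigma$, $L=1$, $\gamma=2\epsilon/\alpha$, and

$$f=L_fh(u)+Gv,\qquad c=\sigma v-L_c\big(h(u)-h(0)\big)-\Delta_c .$$

For $\epsilon\le G/(2K')$ we have $\|\nabla f\|_\infty\le G$. The initial gap is $\alpha h(0)-G\Delta_c/\sigma$, which is at most $\Delta_f$ whenever $4K'(T+1)\epsilon^2\le\alpha(\Delta_f+G\Delta_c/\sigma)$. At a query, $\nabla f+\lambda\nabla c=((L_f-\lambda L_c)\nabla h,\ G+\lambda\sigma)$. The last entry exceeds $\epsilon$ if $\lambda>-G/(2\sigma)$. Otherwise the first block has norm greater than $\alpha\gamma/2=\epsilon$.

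## 5 Lower bound for KKT accuracy

The two theorems also recover [7, Corollary 1].

**Corollary 1.** *Let $0<\epsilon_c<\sigma^2/L_c\le\Delta_c$ and $\epsilon_s>0$. In the worst case over $\mathcal P_\infty$, every deterministic first-order method needs*

$$\Omega\Big(\max\Big\{\frac{L_c\Delta_c}{\sigma^2}+\log\log\frac{\sigma^2}{L_c\epsilon_c},\ \frac{(L_f+\sigma^{-1}GL_c)(\Delta_f+\sigma^{-1}G\Delta_c)}{\epsilon_s^2}\Big\}\Big)$$

*oracle calls to query a point that is both $\epsilon_c$-feasible and $\epsilon_s$-stationary.*

*Proof.* Such a point meets each condition separately. Apply Theorem 1 or Theorem 2, according to which entry of the maximum is larger. □

## 6 Conclusion

The feasibility, stationarity and KKT lower bounds of [7] follow from two elementary adversaries: one chooses the directions of a nonnegative chain, and the other adds bumps to a line. The proof also shows that an $\ell_\infty$ bound on the objective gradient gives no dimension-free guarantee for stationarity. With $N=1$, the instance (6) has Euclidean gradient norm $G$. It then yields the part of (8) proportional to $GL_c/\sigma$, for $\epsilon\le G/2$. Our argument does not decide whether the part proportional to $L_f$ persists under a Euclidean gradient bound throughout that range.
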